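# The Optimal Decision Time of Self-Configurable Multi-Agent Networks: An All-or-Nothing Theorem for Distributed Submodular Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, the worst-case time that a bandwidth-limited network needs to coordinate when it may design its own topology. Each of $N$ agents privately holds up to $K$ actions and, in every round, listens to $\alpha$ agents of its choice. The objective is non-decreasing, submodular, and 2nd-order submodular, the class for which Xu and Tzoumas introduced self-configurable networks. Without communication, the agents can secure a fraction $1/K$ of the optimum. We prove that securing $1/K+\epsilon$ takes $\Omega(N/\alpha)$ rounds, whereas $O(N/\alpha)$ rounds suffice for the optimum itself. The lower bound uses no oracle or complexity assumption. It holds when all agents know the objective, compute without limit, and relay arbitrarily encoded messages, each as long as the description of an action. To prove it, we hide an arbitrary labeling of low-degree polynomials in a 2nd-order submodular function. For coverage objectives with the same message length, we achieve $1-1/e-\epsilon$ in $O(\log N)$ rounds with one neighbor per round.

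## I. Introduction

Teams of cameras or robots that monitor an area must choose actions that overlap little. The standard model of such tasks is

$$\max_{a_i\in\mathcal V_i,\ i\in[N]} f(\{a_1,\dots,a_N\}),\tag{1}$$

where $\mathcal V_i$ is the action set of agent $i$ and $f$ is submodular. Each agent knows only its own action set, and its radio receives only a few messages at a time.

Successive algorithms have reduced the time needed to approximate (1). Sequential Greedy achieves the ratio $1/2$ [1], but its worst-case time on directed networks is cubic in $N$ once message lengths are counted [2], [3]. Resource-aware greedy runs in linear time, with a loss that depends on the topology [4]. Xu and Tzoumas [3] proposed that the agents design the topology themselves. Their algorithm, Anaconda, uses 2nd-order submodularity to make neighbor selection a submodular problem. For partially connected networks, however, its a priori guarantee vanishes as the curvature of $f$ tends to $1$, and so does that of its bandit extension [5]. This leaves the following question open:

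*If the agents configure their network and use its bandwidth in the best possible way, how long must they communicate to be approximately optimal?*

The known impossibility results restrict the agents in other ways. Those in [6], [7] concern greedy decisions on a given graph. The one in [8] permits evaluations of $f$ on small sets only, so it does not apply when $f$ is known. Fujii [9] treats a known submodular objective with private action sets, but bounds the loss of agents that do not communicate. The bounds in [10] concern the coordinator model. In our setting, a bound on total traffic cannot give the answer, since $O(K)$ messages per agent on average let one agent collect the instance and distribute an optimum.

**Contributions.** We answer the question for the objective class of [3].

*a) Decision speed.* For every fixed ratio in $(1/K,1]$, the optimal number of rounds is $\Theta(N/\alpha)$ (Theorem 1). In the worst case, any asymptotically faster protocol does no better than choosing actions at random.

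*b) Generality.* One objective defeats all protocols, including those designed for that objective. To our knowledge, this is the first unconditional linear lower bound for coordination over self-configured networks.

*c) Exponential separation.* Coverage objectives, which include the area-monitoring task of [3], admit sublinear decision time. At the message length of our lower bound, they admit logarithmic time (Theorem 2).

**Techniques.** We compare the number of protocols with the number of objectives. This is Shannon's counting argument, which [11] applied to networks. It requires objectives that store many independent bits in their approximate values. Balcan and Harvey [12] built matroid rank functions with this property, but these do not serve here: a 2nd-order submodular objective whose actions are pairwise non-overlapping is modular. Our main technical contribution is a construction inside the smaller class. It uses the near-transitivity of consistent planes, an idea of Raz and Safra [13]. It also absorbs a perturbation into a strictly concave function, in the spirit of [14].

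## II. Coordination over Self-Configurable Networks

We use the notation:

- $[N]\triangleq\{1,\dots,N\}$, $t_+\triangleq\max\{t,0\}$, and $\log$ has base $2$;
- $f(a\mid\mathcal A)\triangleq f(\mathcal A\cup\{a\})-f(\mathcal A)$;
- $E_1,\dots,E_N$ are disjoint finite sets of possible actions, and $E$ is their union;
- $B\triangleq\lceil\log|E|\rceil$ is the number of bits in the name of an action.

**Information.** The sets $E_i$ and the function $f:2^E\to\mathbb R$ are public. Agent $i$ privately receives $\mathcal V_i\subseteq E_i$ with $1\le|\mathcal V_i|\le K$.

**Communication.** In each round, every agent selects at most $\alpha$ neighbors, where $1\le\alpha<N$, and prepares a $B$-bit message for each other agent. It then receives the messages that its neighbors prepared for it. After $T$ rounds, it outputs an action in $\mathcal V_i$. All these choices may depend arbitrarily on its input, on the messages it has received, and on shared or private randomness. A round lasts the time $\tau_c$ needed to transmit one action, so the communication time is $T\tau_c$. The model resembles the node-capacitated clique [15].

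**Definition 1 (Admissible Objective [3]).** A function $f$ is *admissible* if $f(\emptyset)=0$ and it is non-decreasing, submodular, and 2nd-order submodular. The last condition means that

$$f(s\mid\mathcal C)-f(s\mid\mathcal A\cup\mathcal C)\ \ge\ f(s\mid\mathcal B\cup\mathcal C)-f(s\mid\mathcal A\cup\mathcal B\cup\mathcal C)\tag{2}$$

for all $s\in E$ and disjoint $\mathcal A,\mathcal B,\mathcal C\subseteq E$.

In words, the overlap between actions shrinks as other actions are added. Admissibility fixes the signs of the first three discrete derivatives of $f$. Requiring alternating signs at every order gives exactly the coverage functions [16].

**Problem 1 (Optimal Decision Time).** A protocol has *ratio* $\rho$ on $f$ if, for every input $(\mathcal V_i)_{i\in[N]}$, its expected value is at least $\rho$ times the optimum of (1). Determine

$$\rho^\star(N,K,\alpha,T)\triangleq\inf_{E,\ \text{admissible }f}\ \ \sup_{T\text{-round protocols}}\ (\text{ratio on }f).$$

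**Remark 1 (Scope).** The framework of [3] limits agent $i$ to a candidate set of neighbors, prohibits relaying, and sends only current actions. Each of these restricts the protocol. Our lower bound therefore applies to that framework, with $\alpha$ the largest bandwidth of any agent.

## III. An Objective That Hides the Best Actions

We first define the actions and then the objective. The constants are an integer $C\ge4$, $V\triangleq C^2$, a large $\Delta\ge4$, a large integer $M\ge 4$, and a small $\theta\in(0,1/2)$, chosen in this order. For a sufficiently large prime $q$, let

$$n\triangleq Mq,\qquad\delta\triangleq\theta^2,\qquad k\triangleq\lfloor\delta q\rfloor .$$

### A. Actions

Assign to the agents $i\in[n]$ the $n$ planes $h_i\subset\mathbb F_q^3$ given by

$$Z=\xi X+(\xi^2+t)Y+\xi^3,\qquad \xi\in\mathbb F_q,\ t\in[M].$$

We use the definitions:

- $E_i$ is the set of polynomial functions of total degree at most $k$ on $h_i$.
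- A *cell* is a pair $(u,v)\in\mathbb F_q^3\times\mathbb F_q$. We identify an action $a\in E_i$ with its $q^2$ cells $(u,a(u))$, $u\in h_i$.
- Two actions are *adjacent* if they belong to different agents and agree on the intersection of their planes.
- For distinct non-adjacent actions $a,c$, the set $J(a,c)$ consists of the agents $j$ for which some action in $E_j$ is adjacent to both. For all other pairs, $J(a,c)\triangleq\emptyset$.
- $\mathcal P$ is the set of polynomials on $\mathbb F_q^3$ of total degree at most $k$. The *profile* of $P\in\mathcal P$ is $\mathcal A_P\triangleq\{P|_{h_i}:i\in[n]\}$.

**Lemma 1 (Geometry).**

1. Any two of the planes meet in a line, and each point lies on at most $3M$ of them.
2. Distinct actions of one agent share at most $\delta q^2$ cells. Actions of different agents share $q$ cells if they are adjacent, and at most $k$ otherwise.
3. $|J(a,c)|\le5\delta n$. An action outside $\mathcal A_P$ is adjacent to at most $5\delta n$ members of $\mathcal A_P$.

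### B. Objective

We define a function of $x\in[0,1]^E$ and restrict it to indicator vectors. For a cell $z$, a point $u$, and an agent $i$, let

$$y_z\triangleq\sum_{a\ni z}x_a,\qquad \nu_u\triangleq\sum_{v\in\mathbb F_q}\big(1-e^{-y_{(u,v)}}\big),\qquad s_i\triangleq\sum_{a\in E_i}x_a .$$

With $\zeta(t)\triangleq t+(1-e^{-\theta t})/\theta$, define the *background* $G$ and the *evidence* $H_P$ for $P$ by

$$G\triangleq\frac1{q^3}\sum_u\zeta(\nu_u)+\frac1n\sum_i\zeta(s_i),\qquad H_P\triangleq\frac1{q^3}\sum_u\big(1-e^{-y_{(u,P(u))}}\big).$$

Fix $P$ and $a\in\mathcal A_P\cap E_i$. Let $g_{ab}=1$ if $b\notin\mathcal A_P$ and $b$ is adjacent to $a$, and let $g_{ab}=0$ otherwise. Suppressing the dependence on $P$, define, for $j\ne i$,

$$t_{aj}\triangleq\sum_{b\in E_j}g_{ab}x_b,\qquad \ell_{aj}\triangleq\frac{t_{aj}}\Delta+\theta s_j+\frac2q\sum_{c:\ j\in J(a,c)}x_c,$$

$$D_a\triangleq\frac\theta{q^2}\sum_{u\in h_i}\nu_u+\frac\Delta q\sum_{j\ne i}\big(1-e^{-\ell_{aj}}\big).\tag{3}$$

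With $\psi(t)\triangleq(1-t)_+^4$, the *reward* of $P$ is

$$U_P\triangleq\frac1n\sum_{a\in\mathcal A_P}\big[1-(1-x_a)\,\psi(D_a)\big].$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $\Phi(t)\triangleq\frac V4\big(1-\psi(t/V)\big)$. For any $\mathcal H\subseteq\mathcal P$, the objective is

$$f_{\mathcal H}(\mathcal S)\triangleq\Phi\Big(G+C\sum_{P\in\mathcal H}\chi(H_P)\,U_P\Big)\Big|_{x=\mathbf 1_{\mathcal S}}.\tag{4}$$

Intuitively, the reward of $P\in\mathcal H$ is switched on once there is enough evidence for $P$. A switch creates increasing returns, which the background must absorb. It can do so because the switch happens after only $O(n/M)$ actions of $\mathcal A_P$, when a fresh action still gains about $M/n$ from the background and only $C/n$ from the reward. The exception is an action $a$ whose cells were already covered by actions outside $\mathcal A_P$. The quantity $D_a$ detects this case and transfers the share of $a$ in the reward to those actions.

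**Proposition 1 (Hidden Profiles).** For every $K$ and $C$, the constants $\Delta,M,\theta$ can be chosen so that, for all large $q$ and **every** $\mathcal H\subseteq\mathcal P$:

1. $f_{\mathcal H}$ is admissible.
2. $f_{\mathcal H}(\mathcal A_P)\ge C-3$ for all $P\in\mathcal H$.
3. Suppose that $P^\star$ is the only member of $\mathcal H$ among $P_1,\dots,P_K\in\mathcal P$. If $\mathcal S\subseteq\bigcup_t\mathcal A_{P_t}$ has one action per agent, then
$$f_{\mathcal H}(\mathcal S)\le C\,\frac{|\mathcal S\cap\mathcal A_{P^\star}|}{n}+2K+3 .$$

Lemma 1 and Proposition 1 are proved in Appendix I.

## IV. Optimal Approximation Guarantee

We now answer Problem 1 on both sides of the threshold $N/\alpha$.

**Theorem 1 (All or Nothing).** For every $K\ge2$ and $\epsilon>0$, there is $c_0>0$ such that, for all large $N$ and all $\alpha$:

- If $T\le c_0N/\alpha$, then
$$\frac1K\le\rho^\star(N,K,\alpha,T)\le\frac1K+\epsilon .$$
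The ratio $1/K$ is achieved without communication.
- If $T\ge K\lceil(N-1)/\alpha\rceil$, then $\rho^\star(N,K,\alpha,T)=1$.

The proof is in Appendix II. The theorem has two consequences:

- *Optimal decision time.* Every fixed ratio in $(1/K,1]$ costs $\Theta(\tau_cN/\alpha)$ communication time. For $K\ge3$, this includes the ratio $1/2$ of Sequential Greedy.
- *Value of network design.* The upper bound uses a fixed schedule and no relaying. Thus, over the admissible class, adaptive topologies, relaying, and coding together improve the worst-case decision time by at most a constant factor.

**Remark 2 (Limitations).** The hard objective is not explicit, because $\mathcal H$ is chosen at random. Its actions, and hence the messages, have $B=\Theta(N^2\log N)$ bits. The proof works for every degree $1\le k\le\delta q$, and then gives $\alpha T>k/6-K-7$ with $B=O(k^2\log N)$. We do not prove a linear bound for $B=O(\log N)$. The theorem also leaves room for better guarantees when the curvature is bounded away from $1$.

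## V. Runtime for Coverage Objectives

A *coverage objective* has the form $f(\mathcal S)=w\big(\bigcup_{a\in\mathcal S}\Gamma_a\big)$. Here $\Gamma_a$ is the set of targets seen by action $a$, and $w$ assigns positive weights to finitely many targets.

**Theorem 2 (Decision Speed for Coverage).** Fix $K$ and $\epsilon>0$. Every coverage objective has a protocol with ratio $1-1/e-\epsilon$ and

$$T=O\Big(\Big(1+\frac1\alpha\sqrt{\frac NB}\Big)\log N\Big).$$

The protocol, given in Appendix III, combines standard tools: sampling of targets [17], [18], a concave relaxation [19], and the Frank–Wolfe method [20]. Since $B\ge\log N$, it always runs in $O(\sqrt{N\log N})$ rounds. The hard objectives of Theorem 1 have $B\ge N$, which gives the following.

**Corollary 1 (Exponential Separation).** Fix $K\ge3$ and $\alpha=1$. For all large $N$, there are sets $E_1,\dots,E_N$ on which the ratio $1/2$ takes $O(\log N)$ rounds for every coverage objective, but $\Omega(N)$ rounds for some admissible objective.

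## VI. Conclusion

For 2nd-order submodular objectives, a self-configurable network needs $\Theta(N/\alpha)$ rounds in the worst case to improve by any constant on uncoordinated choice. Guarantees in sublinear time therefore need more structure, and coverage is one structure that suffices.

**Future work.** It remains open whether the linear bound holds with $O(\log N)$-bit actions, and whether it holds when the signs of more than three derivatives are fixed.

## Appendix I. Proofs of Lemma 1 and Proposition 1

In this appendix, $O(\cdot)$ hides **absolute** constants only. Write

$$|x|\triangleq\sum_ax_a,\qquad m_P\triangleq\sum_{a\in\mathcal A_P}x_a,\qquad \mu\triangleq20\Delta M^3\theta .$$

We take $\theta$ small enough that

$$12C\mu\le1,\qquad \delta VM\le1,\qquad 32V\delta<1,\qquad 4K\delta<1 .$$

We use the Schwartz–Zippel bound: a nonzero polynomial of degree at most $k$ vanishes on at most a fraction $k/q$ of the points of $\mathbb F_q^d$.

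### A. Proof of Lemma 1

The slope pairs $(\xi,\xi^2+t)$ are distinct, so any two planes meet in a line. For a fixed point and a fixed $t$, the plane equation is a monic cubic in $\xi$. This proves part 1. Part 2 is the Schwartz–Zippel bound on a plane and on a line.

For part 3, first let $a,c$ be non-adjacent actions of different agents, and let $L$ be the common line of their planes. The direction $(d_1,d_2,d_3)$ of $L$ has $(d_1,d_2)\neq0$. A plane that misses $L$ satisfies $d_3=\xi d_1+(\xi^2+t)d_2$, so at most $2M$ planes miss $L$. If the plane of an action adjacent to both $a$ and $c$ meets $L$, then it contains one of the at most $k$ points where $a$ and $c$ agree. Hence $|J(a,c)|\le2M+3Mk\le5\delta n$.

Next, let $a\ne c$ both belong to $E_i$. For $j\in J(a,c)$, the polynomial $a-c$ vanishes on the line $h_i\cap h_j$. Each such line gives a linear factor of $a-c$, so there are at most $k$ of them. Each lies in at most $3M$ planes, so $|J(a,c)|\le 3Mk\le5\delta n$.

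Finally, let $b\in E_j\setminus\mathcal A_P$. Every member of $\mathcal A_P$ adjacent to $b$ is also adjacent to $P|_{h_j}$, so its agent lies in $J(b,P|_{h_j})$. ∎

### B. Alternating Functions

For a set $I$ of one, two, or three distinct actions, let $\nabla_I\triangleq(-1)^{|I|-1}\partial_I$, where $\partial_I$ is the mixed partial derivative. Call a three times continuously differentiable function $F$ on $[0,1]^E$ *alternating* if $\nabla_IF\ge0$ for all such $I$.

Linear forms with nonnegative coefficients are alternating. By the chain and product rules, the class is closed under:

- nonnegative linear combinations;
- $F\mapsto\varphi(F)$, when $\varphi'\ge0$, $\varphi''\le0$, and $\varphi'''\ge0$;
- $(F_1,F_2)\mapsto1-(1-F_1)(1-F_2)$, when $F_1,F_2\le1$.

Consequently, $G$, $H_P$, $G-H_P$, $D_a$, and $U_P$ are alternating. All of them vanish at $0$.

An alternating $F$ with $F(0)=0$ restricts to an admissible set function. Indeed, integration over faces of the cube gives the signs of the first three discrete derivatives. Telescoping then gives (2) for $s\notin\mathcal A\cup\mathcal B\cup\mathcal C$. For the remaining $s$, (2) follows from submodularity.

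Define

$$\langle G\rangle_I\triangleq\sum_{\text{partitions }\pi\text{ of }I}\ \prod_{I'\in\pi}\nabla_{I'}G,\qquad\langle G\rangle_\emptyset\triangleq1 .$$

For $I'\subseteq I$, we have $\langle G\rangle_{I'}\langle G\rangle_{I\setminus I'}\le\langle G\rangle_I$.

**Lemma 2 (Absorbing a Perturbation).** Let $W\ge0$ be three times continuously differentiable, and let $\lambda\triangleq1/(8V^2)$. Suppose that $\nabla_IW\ge-\lambda\langle G\rangle_I$ for $1\le|I|\le3$ wherever $G\le V$. Then $\Phi(G+W)$ is alternating.

*Proof.* Let $F=G+W$ and $\omega=(1-F/V)_+$. At the value $F$,

$$\Phi'=\omega^3,\qquad\Phi''=-3\omega^2/V,\qquad\Phi'''=6\omega/V^2 .$$

These vanish if $G>V$, so assume $G\le V$. Abbreviate $F_I=\nabla_IF$ and $G_I=\nabla_IG$. Set $\Sigma=G_{ab}G_c+G_{ac}G_b+G_{bc}G_a$ and $\Pi=F_aF_bF_c$. The hypothesis gives

$$F_a\ge G_a/2,\qquad F_{ab}\ge G_{ab}/2-4\lambda F_aF_b,\qquad F_{abc}\ge-\lambda\Sigma-8\lambda\Pi .$$

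By the chain rule, $\nabla_a\Phi(F)\ge0$ and $\nabla_{ab}\Phi(F)\ge\omega^2F_aF_b\,(3/V-4\lambda)\ge0$. Moreover,

$$\begin{aligned}\nabla_{abc}\Phi(F)&\ge-\omega^3(\lambda\Sigma+8\lambda\Pi)+\frac{3\omega^2}V\Big(\frac\Sigma4-12\lambda\Pi\Big)+\frac{6\omega}{V^2}\Pi\\&\ge\omega^2\Sigma\Big(\frac3{4V}-\lambda\Big)+\omega\Pi\Big(\frac6{V^2}-44\lambda\Big)\ \ge0.\qquad∎\end{aligned}$$

### C. Lower Bounds on the Derivatives of the Background

Let $\eta_b\triangleq q^{-2}\sum_{z\in b}e^{-y_z}\le 1$ be the uncovered fraction of $b$, and write $y_{b,u}\triangleq y_{(u,b(u))}$. Since $\zeta'\ge1$ and $\zeta''(t)=-\theta e^{-\theta t}$, we have, for $b\ne c$,

$$\nabla_bG\ge\frac{\eta_b}q+\frac1n,\qquad\nabla_{bc}G\ge\frac1{q^3}\sum_{z\in b\cap c}e^{-y_z}.\tag{5}$$

In particular, $\langle G\rangle_{bc}\ge1/n^2$. If $b,c\in E_i$, then also

$$\nabla_{bc}G\ge\frac{\theta e^{-\theta s_i}}n+\frac\theta{q^3}\sum_{u\in h_i}e^{-\theta\nu_u-y_{b,u}-y_{c,u}}.\tag{6}$$

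**Lemma 3 (Mass Forces Coverage).** For every $x$, $P$, and $i$,

$$H_P\ge\frac{m_P}{2q+m_P},\qquad\frac1{q^2}\sum_{u\in h_i}\nu_u\ge\frac{s_i}{2+\delta s_i}.$$

*Proof.* Consider a family of actions with total mass $s>0$, any two of which share at most $\gamma q^2$ cells. Let $o_z\le y_z$ be the mass that the family puts on $z$. Then $\sum_z o_z=q^2s$ and $\sum_z o_z^2\le q^2(s+\gamma s^2)$. By Cauchy–Schwarz,

$$\sum_z(1-e^{-o_z})\ge\sum_z\frac{o_z}{1+o_z}\ge\frac{(\sum_z o_z)^2}{\sum_z o_z(1+o_z)}\ge\frac{q^2s}{2+\gamma s}.$$

Apply this to $\mathcal A_P$ with $\gamma=1/q$, and to $E_i$ with $\gamma=\delta$. ∎

Call $a\in\mathcal A_P$ *live* if $D_a<1$. If $a$ is not live, then $\psi$, $\psi'$, and $\psi''$ vanish at $D_a$.

**Lemma 4 (Live Actions).** Suppose that $G\le V$, $H_P\le1/2$, and $a\in\mathcal A_P\cap E_i$ is live. Then:

1. $s_i\le4/\theta$.
2. $1/n\le O(1/M)\,\nabla_aG$.
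3. If $b\in E_j$ and $g_{ab}=1$, then $e^{-\ell_{aj}}/q\le O(1)\,\nabla_bG$.
4. If $b\in E_i\setminus\{a\}$, then $\theta\eta_b/n\le O(1/\Delta+e^{2\Delta}/M)\,\nabla_{ab}G$.

*Proof.* We have $|x|\le Vn$, and Lemma 3 gives $m_P\le2q$. The first term of (3) is below $1$, so Lemma 3 also gives $\theta s_i\le2+\delta s_i$. As $\delta\le\theta/2$, part 1 follows.

Let $\mathcal J=\{j\ne i:t_{aj}\ge\Delta\}$. The second term of (3) is below $1$, and $1-e^{-t}\ge\frac12\min\{t,1\}$. Hence

$$|\mathcal J|\le2q/\Delta,\qquad\sum_{j\notin\mathcal J\cup\{i\}}t_{aj}\le2q .$$

Let $b\in E_j$ satisfy $b=a$ or $g_{ab}=1$. Let $Y_b$ be the set of points of $h_j$ that lie on no plane $h_l$ with $l\in\mathcal J\setminus\{j\}$. Then $|Y_b|\ge(1-2/\Delta)q^2\ge q^2/2$. Using Lemma 1, we bound $\sum_{u\in Y_b}y_{b,u}$ by classifying the actions $c$ that contribute to it.

| Actions $c$ | Total contribution at most |
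|---|---|
| $c=b$ | $q^2$ |
| $c\in E_j\setminus\{b\}$ | $\delta s_jq^2$ |
| $c\notin E_j$, not adjacent to $b$ | $kVn\le q^2$ |
| $c\in\mathcal A_P$, adjacent to $b$ | $q\,m_P\le2q^2$ |
| $c\notin\mathcal A_P$, adjacent to $b$ and to $a$ | $2q^2$ |
| $c\notin\mathcal A_P$, adjacent to $b$ but not to $a$ | $q\sum_{c:\,j\in J(a,c)}x_c$ |

In the fifth row, the agents in $\mathcal J$ contribute nothing on $Y_b$. In the last row, $b$ itself witnesses $j\in J(a,c)$, and the row is empty if $b=a$.

The total is therefore at most $8q^2$ if $b=a$, and at most $(6+\ell_{aj}/2)q^2$ otherwise. Jensen's inequality on $Y_b$ gives $\eta_a\ge\frac12e^{-16}$ in the first case and $\eta_b\ge\frac12e^{-12-\ell_{aj}}$ in the second. Parts 2 and 3 now follow from (5).

For part 4, call $u\in h_i$ *good* if $u\in Y_a$, $y_{a,u}\le\Delta$, and $\theta\nu_u\le\Delta$. By the bound on $|Y_a|$ and Markov's inequality, the fraction of points of $h_i$ that are not good is at most $(2+8+1)/\Delta$. Thus, for $b\in E_i\setminus\{a\}$,

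$$\frac{\theta\eta_b}n\le\frac{11}\Delta\cdot\frac\theta n+\frac{e^{2\Delta}}M\cdot\frac\theta{q^3}\sum_{u\in h_i}e^{-\theta\nu_u-y_{a,u}-y_{b,u}}.$$

Part 4 follows from (6) and part 1. ∎

### D. Upper Bounds on the Derivatives of the Reward

Let $\beta\triangleq1/\Delta+e^{2\Delta}/M+(M+V)\mu$.

**Lemma 5 (The Background Dominates).** For every $x$,

$$U_P\le m_P/n+12\mu|x|/n.\tag{7}$$

If $G\le V$ and $H_P\le1/2$, then $|\partial_IU_P|\le O(\beta)\langle G\rangle_I$ for $0\le|I|\le2$.

*Proof.* Sums over $a$ range over $\mathcal A_P$, and $i$ denotes the agent of $a$. The coefficient of $x_b$ in $\ell_{aj}$ is

$$\kappa_{aj}(b)=\mathbf 1[b\in E_j]\Big(\frac{g_{ab}}\Delta+\theta\Big)+\frac2q\,\mathbf 1[j\in J(a,b)].$$

Differentiate (3) and use Lemma 1. Since $(1+\Delta)\theta/q+10\Delta\delta n/q^2\le\mu/n$, for every $x$ and $b\in E_j$ we obtain

$$0\le\partial_bD_a\le\frac\mu n+\begin{cases}\theta\eta_b,&j=i,\\ g_{ab}\,e^{-\ell_{aj}}/q,&j\ne i.\end{cases}\tag{8}$$

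Put $r_{ab}=g_{ab}/q+\mu/n$. By Lemma 1, $\sum_ag_{ab}\le5\delta n$. Therefore

$$r_{ab}\le2M/n,\qquad\sum_ar_{ab}\le2\mu,\qquad\sum_a\partial_bD_a\le3\mu.\tag{9}$$

*Order zero.* Integrating the last bound from $0$ to $x$ gives $\sum_aD_a\le3\mu|x|$. Since $1-(1-x_a)\psi(D_a)\le x_a+4D_a$, inequality (7) follows.

From now on, assume $G\le V$ and $H_P\le1/2$. Then $|x|\le Vn$ and $m_P\le 2q$, so $U_P\le2/M+12\mu V=O(\beta)$.

*Order one.* By (9), (5), and part 2 of Lemma 4,

$$0\le\partial_bU_P\le\frac{\mathbf 1[b\in\mathcal A_P\text{ is live}]}n+\frac{12\mu}n\le O(\beta)\,\nabla_bG .$$

*Order two.* Up to an absolute factor, $|\partial_{bc}U_P|$ is at most the sum of

$$T_1=\frac{\mathbf 1[b\in\mathcal A_P\text{ is live}]}n\,\partial_cD_b,\qquad T_2=\frac1n\sum_{a\text{ live}}\partial_bD_a\,\partial_cD_a,\qquad T_3=\frac1n\sum_a\nabla_{bc}D_a,$$

and the term $T_1$ with $b$ and $c$ exchanged. We bound each by $O(\beta)\langle G\rangle_{bc}$.

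For $T_1$, apply (8) to $\partial_cD_b$. Its first summand contributes $\mu/n^2\le\mu\langle G\rangle_{bc}$. If $b$ and $c$ belong to the same agent, part 4 of Lemma 4 bounds the remaining contribution. Otherwise, parts 2 and 3 bound it by $O(1/M)\,\nabla_bG\,\nabla_cG$.

For $T_2$, use $\partial_bD_a\le\theta\mathbf 1[b\in E_i]+r_{ab}$ and (9):

$$T_2\le\frac{\theta^2}n\,\mathbf 1[b,c\text{ belong to the agent of a live }a]+\frac{4M(\theta+\mu)}{n^2}.$$

By (6) and part 1 of Lemma 4, the first summand is at most $e^4\theta\,\nabla_{bc}G$. The second is $O(M\mu)\langle G\rangle_{bc}$.

For $T_3$, recall that each point lies on at most $3M$ planes. Hence the first term of (3) contributes at most

$$\frac{3M\theta}{nq^2}\sum_{z\in b\cap c}e^{-y_z}\le3\theta\,\nabla_{bc}G .$$

The second term of (3) contributes

$$\frac\Delta{nq}\sum_a\sum_{j\ne i}\kappa_{aj}(b)\,\kappa_{aj}(c)\,e^{-\ell_{aj}}.$$

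Each coefficient $\kappa$ has two summands, so the product expands into three kinds of terms:

- *Both first summands.* This requires $b,c\in E_j$. We have $e^{-\ell_{aj}}\le e^{-\theta s_j}$ and $\frac1n\sum_a(g_{ab}+\theta)(g_{ac}+\theta)\le16\theta^2$. By (6), the contribution is at most $16\Delta M\theta\,\nabla_{bc}G$.
- *One first and one second summand.* The first summand determines $j$. The two such terms total at most $2\cdot\frac\Delta q\cdot\frac2q(5\delta+\theta)\le24\Delta M^2\theta/n^2$.
- *Both second summands.* For each $a$, at most $5\delta n$ values of $j$ contribute. The total is at most $\frac\Delta q\cdot\frac4{q^2}\cdot5\delta n=20\Delta M^3\delta/n^2$.

Thus $T_3\le O(\mu)\langle G\rangle_{bc}$. ∎

### E. Proof of Proposition 1

*Part 1.* Fix $x$ with $G\le V$. Fewer than $8V$ polynomials have $H_P>1/4$. Otherwise, take $8V$ of them. Any two of their graphs share at most $\delta q^3$ cells, so inclusion–exclusion gives the contradiction

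$$G\ge q^{-3}\sum_z(1-e^{-y_z})\ge2V-32V^2\delta>V.$$

For every other $P$, the function $\chi(H_P)U_P$ and its derivatives vanish at $x$.

Let $I'\ne\emptyset$. Since $H_P$ and $G-H_P$ are alternating, the chain rule gives $|\partial_{I'}\chi(H_P)|\le O(1)\langle G\rangle_{I'}$. This derivative vanishes if $H_P>1/2$. Since $U_P$ is alternating, the product rule and Lemma 5 give, for $1\le|I|\le3$,

$$\nabla_I\big(\chi(H_P)U_P\big)\ge-\sum_{\emptyset\ne I'\subseteq I}|\partial_{I'}\chi(H_P)|\,|\partial_{I\setminus I'}U_P|\ge-O(\beta)\langle G\rangle_I .$$

Hence $W=C\sum_{P\in\mathcal H}\chi(H_P)U_P$ satisfies $\nabla_IW\ge-O(CV\beta)\langle G\rangle_I$.

Choosing $\Delta$ large, then $M$ large, and then $\theta$ small makes $\beta$ as small as we wish, independently of $q$ and $\mathcal H$. Lemma 2 therefore applies. As $\Phi(G+W)$ vanishes at $0$, the function $f_{\mathcal H}$ is admissible.

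*Part 2.* At $x=\mathbf 1_{\mathcal A_P}$, we have $U_P=1$, and Lemma 3 gives $H_P\ge M/(M+2)\ge1/2$. Hence $f_{\mathcal H}(\mathcal A_P)\ge\Phi(C)\ge C(1-1/C)^3\ge C-3$.

*Part 3.* At $x=\mathbf 1_{\mathcal S}$, we have $\nu_u\le K$ and $s_i=1$. Since $\zeta(t)\le 2t$, this gives $G\le2K+2$. Every $P\notin\{P_1,\dots,P_K\}$ has $H_P\le K\delta<1/4$, so only $P^\star$ contributes to the sum in (4). The claim follows from (7), $12C\mu\le1$, and $\Phi(t)\le t$. ∎

## Appendix II. Proof of Theorem 1

**Achievable ratios.** In $K\lceil(N-1)/\alpha\rceil$ rounds, every agent can read all action sets, after which all compute the same optimum.

Without communication, let each agent choose uniformly at random, and let $(o_i)$ be optimal. Agent $i$ chooses $o_i$ with probability at least $1/K$. By monotonicity and submodularity, the expected value is at least

$$\frac1K\sum_if(o_i\mid\{o_1,\dots,o_{i-1}\})=\frac1Kf(\{o_1,\dots,o_N\}).$$

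**Hard inputs.** Choose $C$ so large that

$$\frac{C(1/K+\epsilon/2)+2K+3}{C-3}\le\frac1K+\epsilon,\tag{10}$$

and take the constants of Proposition 1. By Bertrand's postulate, there is a prime $q\in[N/(2M),N/M]$. Use $n=Mq$ agents for the construction. Give each remaining agent one action on which the objective does not depend.

Let $\mathcal T=\{P\in\mathcal P:P(0)=0\}$. For $P\in\mathcal T$, the *input $P$* gives each agent $i\in[n]$ the $K$ distinct actions $(P+t)|_{h_i}$, $t\in[K]$. A labeling $\sigma:\mathcal T\to[K]$ defines $\mathcal H_\sigma=\{P+\sigma(P):P\in\mathcal T\}$, which contains exactly one of $P+1,\dots,P+K$ for each $P\in\mathcal T$.

Let $d=\binom{k+2}2\ge3$. For large $N$, we have $|E|\le Nq^d\le q^{d+2}$, so $B\le2d\log q$. Therefore

$$\log|\mathcal T|=\Big(\binom{k+3}3-1\Big)\log q\ge\frac{dk}3\log q\ge\frac{kB}6.\tag{11}$$

**Counting protocols.** In a deterministic protocol, an agent's history consists of its input and $\alpha$ messages per elapsed round, padded if necessary. The senders of these messages are determined by its earlier history. Over all rounds, an agent thus has at most $2\cdot2^{(K+\alpha T)B}$ histories.

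For each history, $3NB$ bits specify its neighbors, its prepared messages, and its output. Since $N\le2^B$, there are at most $2^L$ deterministic protocols, where

$$L\triangleq2^{(K+\alpha T+6)B}.$$

This collection depends only on the sets $E_i$, and not on the objective.

**Choosing the objective.** Fix a deterministic protocol. Let $p_t(P)$ be the fraction of agents in $[n]$ that output their action from $\mathcal A_{P+t}$ on input $P$. Then $\sum_tp_t(P)=1$.

Draw the labels $\sigma(P)$ independently and uniformly. The variables $p_{\sigma(P)}(P)\in[0,1]$ are independent and have mean $1/K$. By Hoeffding's inequality,

$$\frac1{|\mathcal T|}\sum_{P\in\mathcal T}p_{\sigma(P)}(P)\le\frac1K+\frac\epsilon2\tag{12}$$

fails with probability at most $\exp(-\epsilon^2|\mathcal T|/2)$.

Set $c_0=\delta/(24M)$. If $\alpha T\le c_0N$ and $N$ is large, then $K+\alpha T+7\le k/6$. By (11), $|\mathcal T|\ge2^BL\ge NL$, so $2^L\exp(-\epsilon^2|\mathcal T|/2)<1$. Some labeling $\sigma$ therefore satisfies (12) for **all** deterministic protocols at once. Fix it, and let $f=f_{\mathcal H_\sigma}$.

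A randomized protocol, including one designed for this $f$, is a mixture of deterministic ones. Hence it has an input $P$ with $\mathbb E\,p_{\sigma(P)}(P)\le1/K+\epsilon/2$. By Proposition 1 and (10), its expected value on that input is at most $1/K+\epsilon$ times the optimum. ∎

## Appendix III. Proof of Theorem 2

In bounds on rounds, samples, and bits, constants may depend on $K$ and $\epsilon$. We may assume that $1/\epsilon$ is an integer. We may also assume that $N$ is large, since otherwise the agents collect the instance in $O(1)$ rounds. Let OPT be the optimum of (1), and let

$$T_0\triangleq\big(1+\alpha^{-1}\sqrt{N/B}\big)\log N.$$

**Network.** Let $g=\lceil\sqrt{N/B}\,\log N\rceil\le N$. Partition the agents into *groups* with between $g$ and $2g$ members. For $p\in[g]$, the $p$-th members of all groups form *team $p$*. Each of the following takes $O(T_0)$ rounds:

- Every agent receives $O(1)$ messages from each member of its group.
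- Every team computes, and delivers to all its members, the coordinatewise sum or minimum of their vectors of $O(N/g)$ numbers with $O(\log N)$ bits each. It uses a binary tree, each edge of which carries $O(1+\sqrt{N/B})$ messages.

First, the members of each group exchange their action sets. Using one tree on all agents, everyone also learns an available action of largest value. If that value is $0$, there is nothing to do. Otherwise, rescale it to $1$. The union $\Omega$ of the available sets $\Gamma_a$ then satisfies $1\le w(\Omega)\le KN$. Also $w(\Omega)\le K\cdot\mathrm{OPT}$, because $K$ feasible profiles contain all available actions.

**Sampling.** For each $r\in[R]$, where $R=\Theta(N)$, shared randomness gives every target an independent exponential clock whose rate is its weight. *Sample $r$* is the target of $\Omega$ with the earliest clock. The samples are independent, with law $w/w(\Omega)$ on $\Omega$.

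Let $\hat f(\mathcal S)$ be the fraction of samples covered by $\mathcal S$. Apply Hoeffding's inequality and a union bound over the at most $K^N$ feasible profiles. For a suitable $R$, with probability at least $1-\epsilon$,

$$|\hat f(\mathcal S)-f(\mathcal S)/w(\Omega)|\le\epsilon/K\quad\text{for all feasible }\mathcal S.\tag{13}$$

Let $\tau_r(a)$ be the earliest clock in $\Gamma_a$, capped at $N$ and rounded down to a multiple of $N^{-3}$. The first clock in $\Omega$ exceeds $N-1$ with probability at most $e^{1-N}$. The second follows it within $N^{-3}$ with probability at most $K/N^2$. So, with probability $1-o(1)$, for every $r$, an available action covers sample $r$ exactly when it minimizes $\tau_r$ among the available actions.

Divide the samples evenly among the teams, and let each team compute the minima for its samples. Every team member then knows which actions of its group cover each of its team's samples.

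**Optimization.** Let $\mathcal X$ be the set of vectors on the available actions with $x_a\ge\epsilon/K$ for all $a$ and $\sum_{a\in\mathcal V_i}x_a=1$ for all $i$. Define the concave function

$$\Psi(x)=\frac1R\sum_r\big(1-e^{-y_r(x)}\big),\qquad y_r(x)=\sum_{a\text{ covers }r}x_a .$$

Mixing a profile with an $\epsilon$ share of the uniform distribution shows that

$$\max_{\mathcal X}\Psi\ge(1-\epsilon)(1-1/e)\max_{\mathcal S}\hat f(\mathcal S).$$

Suppose that $d_r$ available actions cover sample $r$. On $\mathcal X$, the second derivative of $\Psi$ along the difference of any two points of $\mathcal X$ is at least

$$-\frac1R\sum_rd_r^2\,e^{-\epsilon d_r/K}\ge-(K/\epsilon)^2.$$

Start at a vertex of $\mathcal X$, set $\gamma=(\epsilon/K)^3$, and repeat the following steps.

1. Each team member sends every agent in its group the team's contribution to that agent's partial derivatives of $\Psi$, rounded to within $N^{-3}$.
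2. Each agent maximizes the resulting linear function over its own coordinates and tells its group which vertex it chose. The joint vertex $v$ maximizes the true linearization to within $2/N$.
3. The agents set $x\leftarrow(1-\gamma)x+\gamma v$.

At a vertex, all coordinates are integer multiples of $\epsilon/K$. The teams can therefore sum $y_r(v)$ exactly, and so maintain $y_r(x)$ exactly. Each iteration takes $O(T_0)$ rounds.

By concavity and the second-derivative bound, one iteration changes the gap $h=\max_{\mathcal X}\Psi-\Psi(x)$ to at most

$$(1-\gamma)h+\frac{2\gamma}N+\frac{\gamma^2K^2}{2\epsilon^2}.$$

Initially $h\le1$. After $\lceil\gamma^{-1}\ln(K/\epsilon)\rceil$ iterations, $h\le2\epsilon/K+2/N\le3\epsilon/K$.

**Rounding.** Each agent independently draws its action from $x$. Sample $r$ is missed with probability at most $e^{-y_r(x)}$, so the expected value of $\hat f$ is at least $\Psi(x)$.

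By (13) and $w(\Omega)\le K\cdot\mathrm{OPT}$, the expected value of $f$ is at least $(1-1/e-6\epsilon)\,\mathrm{OPT}$ whenever both sampling events hold. They fail with probability at most $2\epsilon$ in total. Replacing $\epsilon$ by $\epsilon/8$ completes the proof. ∎
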